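# Certifying That Genes Are Off: The Resolution Limit for Expression Patterns in Multigroup Data

Claude

*Autonomous unpublished manuscript*

A hit-and-run gene is differentially expressed at one stage of a disease and not at others. Reporting such a gene asserts that some effects vanish, and $n$ arrays cannot confirm this for a single gene to within a margin of smaller order than $n^{-1/2}$. We show that a list of genes can be confirmed more finely, and we find the limit. Lists must control the false discovery proportion for every configuration of effects. Their power is evaluated under a fixed spike and slab distribution whose slabs are bounded, continuous, positive, and heavier tailed than the normal. For $M\to\infty$ independent genes with normal errors of known variance, the critical margin has order $n^{-1/2}M^{-1/4}$ if $M\le n$, and $\{n\log(eM/n)\}^{-3/4}$ if $M>n$. Above this order, one explicit rule matches the power of the Bayes oracle. Below it, no rule has more than trivial power. When $\log n=o(\log M)$, which includes fixed $n$, we find the exact constant and the best power throughout the critical window, up to the permitted failure probability. Without normality, a known bound on the variances suffices to reach the same order as $n\to\infty$, apart from the logarithmic factor.

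KEY WORDS: Band-limited minorant; Equivalence testing; False discovery proportion; Hit-and-run gene; Quadrature; Spike and slab; Super-resolution.

## 1. INTRODUCTION

An experiment with several groups is usually summarized by sorting genes into expression patterns. Ishwaran and Rao (2005) gave special attention to *hit-and-run* genes, which act at one stage of colon cancer and are at baseline in the other stages. They observed that a contrast test cannot say which genes are truly off at the remaining stages, and they proposed spike and slab shrinkage as a remedy. Their Theorem 4 shows that, for fixed effects, the method separates zero from nonzero effects as the number of arrays grows.

That guarantee is pointwise. It leaves open what can be promised about the zeros in a reported list when nothing is known about the effects. This article answers that question.

### 1.1 Patterns With Zeros

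A claim that an effect is zero can be tested only after attaching a margin $\Delta$, so that it becomes the claim $|\beta|\le\Delta$. Equivalence tests do this for one effect (Berger and Hsu 1996; see also Hait 2026), and they have been applied gene by gene (Tuke, Glonek, and Solomon 2009; Qiu and Cui 2010). With normal errors, moving an effect by $2\Delta$ changes the law of the data by $O(\sqrt n\,\Delta)$ in total variation. Such tests therefore have trivial power when $\Delta=o(n^{-1/2})$. Sparse estimators do not avoid this obstacle (Pötscher 2009).

Empirical Bayes methods instead report posterior pattern probabilities (Kendziorski, Newton, Lan, and Gould 2003; Urbut, Wang, Carbonetto, and Stephens 2019). These depend on the assumed form of the prior near zero.

The closest theory concerns functionals of an effect distribution. Donoho (1988) studied one-sided inference for functionals. Jin (2008) and Cai and Jin (2010) used Fourier methods to estimate the proportion of nonzero effects, and the latter also obtained optimal rates for the null variance under smoothness conditions. Brennan, Vinayak, and Jamieson (2020) gave lower bounds for the number of effects above a threshold. Ignatiadis and Wager (2022) constructed confidence intervals for empirical Bayes estimands over a class of priors. Armstrong, Kolesár, and Plagborg-Møller (2022) obtained intervals with average coverage from moment constraints. The rate $M^{-1/4}$ is familiar from honest confidence balls (Li 1989). To our knowledge, none of this work identifies the smallest margin at which a selected list of zeros can be guaranteed.

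### 1.2 Contributions and Outline of the Article

Section 2 describes the problem and the benchmark used to measure power. Our results are as follows. The first three assume independent normal errors of known variance.

1. We construct a rule that controls the proportion of wrongly assigned patterns in finite samples, for all effects (Sec. 3).

2. We find the order of the critical margin for every relative growth of $n$ and $M$ (Thm. 2). With at least as many genes as arrays, the exponent of $n$ is $3/4$ rather than $1/2$.

3. When $\log n=o(\log M)$, we find the exact limit (Thm. 3). At margin $c(n\log M)^{-3/4}$, the fraction of a pattern's genes that can be certified is $(1-\Lambda/c^2)_+$, with $\Lambda$ explicit. Our rule attains this without knowing the effect distribution.

4. We show that the exponent $3/4$ is attainable in the distribution-free model of Ishwaran and Rao (2005), given a bound on the variances (Sec. 5).

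Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. HONEST LISTS FOR MULTIGROUP DATA

### 2.1 The ANOVA Model

There are $M$ genes and $n$ arrays. Group $k$ has $n_k=\Pi_kn$ arrays, where the proportions $\Pi_1,\dots,\Pi_g$ are fixed and positive. Group $g$ is the baseline, and $p=g-1$. For an array $i$ in group $k$,

$$Y_{i,j}=\theta_j+\beta_{k,j}+\varepsilon_{i,j},\qquad \beta_{g,j}=0. \tag{1}$$

Until Section 5, the errors are iid $\mathrm N(0,\sigma_0^2)$ with $\sigma_0$ known. The contrasts $X_j=(\overline Y_{k,j}-\overline Y_{g,j})_{k\le p}$ satisfy

$$X_j=\beta_j+n^{-1/2}\xi_j,\qquad \xi_j\overset{\rm iid}\sim \mathrm N(0,\Sigma),\qquad \Sigma=\sigma_0^2\{\operatorname{diag}(1/\Pi_k)+\mathbf 1\mathbf 1^t/\Pi_g\}.$$

A rule is a possibly randomized function of $X_1,\dots,X_M$. If the overall levels $\theta_j+\sum_k\Pi_k\beta_{k,j}$ are treated as arbitrary constants, the rest of the data acts only as independent randomization. Our proofs apply to any fixed positive definite $\Sigma$.

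### 2.2 Patterns and Margins

Fix a pattern $d\in\{-1,0,1\}^p$. Let $A=\{k:d_k\ne0\}$ be its active groups and $S=\{k:d_k=0\}$ its silent groups. We assume $S\ne\emptyset$. A gene has the pattern at margin $\Delta$ if its effect vector belongs to

$$H_\Delta=\{\beta:\ d_k\beta_k>0\text{ for }k\in A,\ \ |\beta_k|\le\Delta\text{ for }k\in S\}.$$

Thus $H_0$ is the exact pattern.

A rule reports a list $L\subset\{1,\dots,M\}$. Let $V=\#\{j\in L:\beta_j\in H_\Delta\}$ be its number of true discoveries. Fix $q,\alpha\in(0,1)$. The rule is *honest at margin $\Delta$* if

$$\mathbb P\{V\ge(1-q)|L|\}\ge1-\alpha\qquad\text{for all }\beta_1,\dots,\beta_M\in\mathbb R^p. \tag{2}$$

No prior, sparsity condition, or minimal effect size enters (2).

### 2.3 A Spike and Slab Benchmark

To measure power, we draw the $\beta_j$ independently from

$$G=\sum_{B\subset\{1,\dots,p\}}w_B\Gamma_B.$$

Under $\Gamma_B$, the coordinates in $B$ are independent with densities $\gamma_k$, and the other coordinates are zero. The weights $w_B$ are fixed, positive, and sum to 1. Each $\gamma_k$ is fixed, bounded, continuous, and positive, with $x^{-2}\log\gamma_k(x)\to0$ as $|x|\to\infty$. Laplace slabs qualify, as do the Student $t$ slabs induced by the hypervariance prior of Ishwaran and Rao (2005).

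Put $\omega=G(H_0)$ and $\ell(x)=\mathbb P_G(\beta\in H_0\mid X=x)$. The *power* of a rule is

$$\mathrm{Pow}=\frac{\mathbb E_G\,\#\{j\in L:\beta_j\in H_0\}}{M\omega}=\frac1{M\omega}\,\mathbb E_G\sum_{j\in L}\ell(X_j).$$

All limits are taken as $M\to\infty$ and $\Delta\to0$, with $\Delta>0$ and with $n$ either fixed or tending to infinity.

For fixed $n$, a Bayes oracle that knows $G$, and requires a fraction $r$ of its list to have the exact pattern, has power

$$\mathcal P(r)=\sup\{\mathbb E_G(\ell\phi)/\omega:\ 0\le\phi\le1,\ \mathbb E_G[(\ell-r)\phi]\ge0\}, \tag{3}$$

where $\phi$ ranges over functions of $X$. When $n\to\infty$, $\ell(X)$ converges to the indicator of $H_0$, and we put $\mathcal P(r)=\mathbb I\{r\le1\}$. In both cases we set $\mathcal P(\infty)=0$.

## 3. A CERTIFICATE FOR TRUE DISCOVERIES

Write $Z_j=\sqrt nX_j$ and $\mu_j=\sqrt n\beta_j$. A region $R$ defines the list $\{j:Z_j\in R\}$, which contains gene $j$ with probability $P_R(\mu_j)=\mathbb P(\mu_j+\xi\in R)$. We bound the number of true discoveries in this list by estimating a function that lies below $P_R(\mu)\mathbb I\{\beta\in H_\Delta\}$.

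### 3.1 A Band-Limited Minorant

Let $R$ be a finite union of rectangles with rational or infinite endpoints, and let $\eta\in(0,1/2)$ be rational. Put

$$\lambda=1+\log_+(M/n),\qquad T=(1-\eta)\sqrt\lambda,\qquad y=\min(\sqrt n\,\Delta,\eta).$$

For the active coordinates, define

$$b_0(\mu_A)=\prod_{k\in A}\min\{1,(d_k\mu_k)_+/\eta\}\cdot\min_{|\mu_S|_\infty\le\eta}P_R(\mu_A,\mu_S).$$

This function is bounded and Lipschitz. Convolve it with a product Fejér kernel to obtain a band-limited function $b$ with $0\le b\le1$ and $\|b-b_0\|_\infty\le\eta$. The function $b$ does not depend on $n$ or $M$. If $A$ is empty, $b=b_0$ is a constant.

For $k\in S$, define

$$v_k=\frac1{(\Sigma_{SS}^{-1})_{kk}}=\sigma_0^2\Big(\frac1{\Pi_k}+\frac1{\Pi_g+\sum_{l\in S\setminus\{k\}}\Pi_l}\Big), \tag{4}$$

and let $\mathbf a_k=\frac12T\sqrt{v_k}\,\Sigma_{SS}^{-1}\mathbf e_k$, where $\mathbf e_k$ is a coordinate vector. We use the function

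$$J(x)=\frac34\int_{-1}^1(1-t^2)e^{itx}\,dt .$$

It satisfies $J(0)=1$ and $|J|\le1$, and Plancherel's identity gives $\int x^2J(x)^2dx=3\pi$. For $z\in\mathbb R^S$, put

$$N(z)=\sum_{k\in S}z_k^2\{J(\mathbf a_k^tz)^2+\eta^4\},\qquad K(z)=\prod_{k\in S}\operatorname{sinc}^4(c_0\eta Tz_k),$$

where $\operatorname{sinc}x=(\sin x)/x$ and $c_0=(4\sum_k\Sigma_{kk}^{1/2})^{-1}$. Let $N_0=\min\{N(z):|z|_\infty\ge y\}$, so that $N_0\ge\eta^4y^2$. The minorant is

$$\psi(\mu)=b(\mu_A)K(\mu_S)\{1-N(\mu_S)/N_0\}-\eta .$$

This is an entire function. We estimate it by adding imaginary noise, a device due to Stefanski (1989):

$$U(z)=\mathbb E\,\psi(z+i\xi),\qquad \xi\sim\mathrm N(0,\Sigma).$$

### 3.2 The Certified List

Enumerate the pairs $(R,\eta)$ once and for all by $m=1,2,\dots$. Let $L_m$ and $U_m$ be the corresponding list and estimator, and define

$$\widehat V_m=\sum_{j=1}^MU_m(Z_j)-(1+2\|U_m\|_\infty)\sqrt{\tfrac12M\log(2^m/\alpha)}.$$

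*The Certified List Rule.* Among those $m\le M$ with $\widehat V_m\ge(1-q)|L_m|$, choose one with the largest $\widehat V_m$ and report $L_m$. If there is none, report the empty list.

**Theorem 1.** For all $n$, $M$, and $\Delta>0$, the certified list rule is honest at margin $\Delta$.

## 4. THE RESOLUTION LIMIT

Define

$$\Delta_{n,M}=\begin{cases}n^{-1/2}M^{-1/4},&M\le n,\\[2pt] \{n\log(eM/n)\}^{-3/4},&M>n.\end{cases}$$

The upper bounds on power below apply even to rules designed with knowledge of $G$.

**Theorem 2.** Assume the setting of Section 2.

(a) If $\Delta/\Delta_{n,M}\to\infty$, the certified list rule has $\liminf\mathrm{Pow}\ge\mathcal P(1-q)$.

(b) If $\Delta/\Delta_{n,M}\to0$, every sequence of honest rules has $\limsup\mathrm{Pow}\le\alpha$.

Power $\alpha$ is trivial, because a rule that lists every gene with probability $\alpha$, and otherwise lists none, is honest.

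When genes greatly outnumber arrays, the transition can be described exactly. Let

$$\Lambda=24\pi\sum_{k\in S}\frac{w_{A\cup\{k\}}}{w_A}\,\gamma_k(0)\,v_k^{3/2}. \tag{5}$$

**Theorem 3.** In the setting of Section 2, suppose that $\log n=o(\log M)$ and $\Delta(n\log M)^{3/4}\to c\in(0,\infty)$. Put

$$r=\frac{1-q}{(1-\Lambda/c^2)_+}.$$

(a) Every sequence of honest rules has $\limsup\mathrm{Pow}\le\mathcal P(r)+\alpha$.

(b) If $n$ is fixed, or if $n\to\infty$ and $r\ne1$, the certified list rule has $\liminf\mathrm{Pow}\ge\mathcal P(r)$.

Because $r<1$ exactly when $c^2>\Lambda/q$, we obtain a sharp threshold.

**Corollary 1.** Under the conditions of Theorem 3 with $n\to\infty$, the critical margin is

$$\sqrt{\Lambda/q}\;(n\log M)^{-3/4}.$$

If $c>\sqrt{\Lambda/q}$, the certified list has power tending to 1. If $c<\sqrt{\Lambda/q}$, no honest rule has limiting power above $\alpha$.

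*Remark 1.* By (4), $v_k/n$ is the variance for comparing group $k$ with the baseline pooled with all other silent groups. The rule obtains the benefit of this pooling without assuming that those groups are in fact silent.

*Remark 2.* An honest rule has false discovery rate at most $q+\alpha$. Conversely, by Markov's inequality, a rule whose false discovery rate is always at most $q$ satisfies (2) with parameters $(q',q/q')$ for each $q'\in(q,1)$. Under Theorem 2(b), its limiting power is therefore at most $q$.

### 4.1 The Certifiable Fraction

Here is an informal explanation of the exponent. Let $h=(n\log M)^{-1/2}$. The data determine the effect distribution at frequencies up to order $1/h$. The slab has mass of order $h$ within distance $h$ of zero, and that mass contributes order $h^3$ to the second moment. A spike of width $\Delta$ can hide behind it only if $\Delta^2\lesssim h^3$.

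To make this precise, define a number $\kappa$ in three cases:

- Case I: $\Delta/\Delta_{n,M}\to\infty$, and $\kappa=1$.
- Case II: $\Delta/\Delta_{n,M}\to0$, and $\kappa=0$.
- Case III: the conditions of Theorem 3 hold, and $\kappa=(1-\Lambda/c^2)_+$.

The first proposition says that the certificate counts a fraction $\kappa$ of the genes with the exact pattern.

**Proposition 1.** Suppose Case I holds, or Case III holds with $\kappa>0$. For each fixed $(R,\eta)$, we have $\|U\|_\infty=o(\sqrt M)$ and

$$\mathbb E_GU(Z)\ge\kappa\,\mathbb E_G[\ell(X)\mathbb I\{Z\in R\}]-C\eta-o(1),$$

where $C$ does not depend on $\eta$.

The second says that the remaining fraction can be moved outside the margin without detection.

**Proposition 2.** In each of the three cases, there are distributions $G'=G'_M$ such that:

(a) the laws of $(X_1,\dots,X_M)$ under $G$ and $G'$ have total variation distance tending to 0;

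(b) $G'|_{H_\Delta}\le\kappa\,G|_{H_0}+E_M$, where $E_M$ is a positive measure of mass $o(1)$.

In Case III, the distribution $G'$ is built from a quadrature formula for an atom plus Lebesgue measure. Pairing band-limited extremal functions with quadrature is a classical method in analysis (Holt and Vaaler 1996; Carneiro, Chandee, Littmann, and Milinovich 2017). Moment matching is likewise standard for normal mixtures (e.g., Wu and Yang 2020). The particular facts we need are proved in the Appendix.

## 5. DISTRIBUTION-FREE CERTIFICATION

Now suppose only that the errors in (1) are independent, with mean zero and variances at most a known $\sigma_0^2$. Their distributions may vary with the gene and the array.

Assume $n_k\ge3$ for all $k$. Take three disjoint sets of $\lfloor n_k/3\rfloor$ arrays from each group. These give independent unbiased contrasts $X_j^{(1)},X_j^{(2)},X_j^{(3)}$, whose coordinates have variance at most

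$$s^2=\sigma_0^2\max_{k\le p}\big(\lfloor n_k/3\rfloor^{-1}+\lfloor n_g/3\rfloor^{-1}\big).$$

Put $t=\min\{(\Delta^2/s^3)^{1/6},s^{-1/2}\}$, and define

$$L^\circ=\{j:\ d_kX^{(1)}_{k,j}>ts\ \ (k\in A),\quad |X^{(1)}_{k,j}|\le ts\ \ (k\in S)\},$$

$$\widehat Q=2\sum_{j\in L^\circ}\sum_{k\in S}X^{(2)}_{k,j}X^{(3)}_{k,j}+\frac{7ps^2\sqrt M}{\alpha}.$$

Report $L^\circ$ if $\widehat Q/\Delta^2+2M/(\alpha t^2)\le q|L^\circ|$. Otherwise report the empty list.

**Theorem 4.** This rule satisfies (2) for all error distributions of the kind just described. Suppose further that the effects are drawn from $G$ independently of the errors, that $n,M\to\infty$, and that

$$\Delta\big/\max(n^{-3/4},\,n^{-1/2}M^{-1/4})\to\infty .$$

Then its power tends to 1.

Normal errors are a special case. By Theorem 2(b), this order is optimal when $M=O(n)$, and it is otherwise within a factor $\{\log(eM/n)\}^{3/4}$ of optimal.

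## 6. DISCUSSION

Under our benchmark, the zeros in a reported pattern can be given a frequentist guarantee at a scale finer than the standard error of any one gene. Below $\Delta_{n,M}$, statements about those zeros rest on the prior. Indeed, Proposition 2 gives an effect distribution that no test can distinguish from $G$, under which almost no gene has the stated pattern.

Several questions remain. When $\log M=O(\log n)$, we have determined the order of the critical margin but not its constant. We have assumed independent genes, and we have not determined the optimal margin when slabs vanish at zero or when the weights $w_B$ tend to zero. We do not know whether the logarithmic gain is available without normality. Finally, both rules were designed to prove attainability. They are valid in finite samples, but their constants have not been tuned for practical use.

## APPENDIX: PROOFS

Throughout, $C$ denotes a constant that does not depend on $n$, $M$, or $\eta$. The constant $C_\eta$ may also depend on the fixed pair $(R,\eta)$.

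### Proof of Theorem 1

If $|\mu_S|_\infty\ge y$, then $N(\mu_S)\ge N_0$ and $\psi(\mu)\le0$. Otherwise $\psi\le b-\eta\le b_0$. Because $y\le\min(\sqrt n\Delta,\eta)$, in either case

$$\psi(\mu)\le P_R(\mu)\,\mathbb I\{\mu/\sqrt n\in H_\Delta\}. \tag{A.1}$$

Also $KN\le C_\eta$, so $\|\psi\|_\infty\le C_\eta y^{-2}$.

Measure frequencies in the norm $(t^t\Sigma t)^{1/2}$. The spectra of $N$, $K$, and $b$ lie in balls of radii $T$, $\eta T$, and $C_\eta$. Hence the spectrum of $\psi$ lies in the ball of radius $T'=(1-\eta^2)\sqrt\lambda+C_\eta$. The standard growth bound for bounded band-limited functions gives

$$|\psi(z+i\xi)|\le\|\psi\|_\infty\exp(T'|\Sigma^{-1/2}\xi|).$$

By Gaussian concentration of the norm,

$$\|U\|_\infty\le\|\psi\|_\infty e^{T'^2/2+\sqrt p\,T'}\le C_\eta y^{-2}e^{(1-\eta^2)\lambda/2}. \tag{A.2}$$

The function $U$ is real, by the symmetry of $\xi$. If $\xi'$ is an independent copy of $\xi$, the law of $\xi'+i\xi$ is invariant under multiplication by $e^{i\theta}$. The mean value property therefore gives $\mathbb EU(\mu+\xi')=\psi(\mu)$.

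By (A.1), the independent variables $\mathbb I\{Z_j\in R,\beta_j\in H_\Delta\}-U(Z_j)$ have nonnegative means. Let $V_m$ be the number of true discoveries in $L_m$. For every $\epsilon\ge0$, Hoeffding's inequality yields

$$\mathbb P(\widehat V_m>V_m+\epsilon M)\le\alpha2^{-m}\exp\Big\{-\frac{2\epsilon^2M}{(1+2\|U_m\|_\infty)^2}\Big\}. \tag{A.3}$$

Take $\epsilon=0$ and sum over $m$. With probability at least $1-\alpha$, we have $V_m\ge\widehat V_m$ for every $m$. This implies (2). ∎

### Proof of Proposition 1

Let $y_*=\sqrt n\,\Delta_{n,M}$. Then $y_*\to0$ and $y_*^2\ge n^{-1/2}\lambda^{-3/2}$. Whether $M\le n$ or $M>n$, (A.2) gives

$$\|U\|_\infty/\sqrt M\le C_\eta(y_*/y)^2\lambda^{3/2}e^{-\eta^2\lambda/2}.$$

In Case I, $y_*/y\to0$. In Case III, $y_*/y$ is bounded and $\lambda\to\infty$. This proves the first assertion.

We have $\mathbb E_GU(Z)=\mathbb E_G\psi(\mu)$, which we bound component by component. Let $\bar b=\mathbb E_{\Gamma_A}b(\mu_A)$. On the $\mu$ scale, each slab density is at most $Cn^{-1/2}$. Since $P_R$ is Lipschitz uniformly in $R$,

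$$w_A\bar b\ge\mathbb E_G[\ell(X)\mathbb I\{Z\in R\}]-C\eta. \tag{A.4}$$

On components with $B\cap S=\emptyset$ we have $\psi+\eta=b\ge0$. Together they contribute at least $w_A\bar b$ to $\mathbb E_G(\psi+\eta)$.

On the other components, $\psi+\eta\ge-bKN/N_0$. If $|B\cap S|=l\ge1$, a change of variables gives

$$\mathbb E_{\Gamma_B}(KN)\le C_\eta\,n^{-l/2}T^{-l-2}. \tag{A.5}$$

In Case I these components cost at most $C_\eta(y_*/y)^2=o(1)$, and (A.4) completes the proof.

In Case III, $y^2\sim c^2n^{-1/2}\lambda^{-3/2}$ and $Ty\to0$. If $|z|_\infty\ge y/\eta^2$, then $N(z)\ge y^2$. On the set $|z|_\infty\le y/\eta^2$, we have $J(\mathbf a_k^tz)\to1$ uniformly. Hence $N_0\ge(1-o(1))y^2$. By (A.5), the components with $l\ge2$ cost $o(1)$.

Suppose that $B\cap S=\{k\}$. Then $\mathbf a_k^t\mu_S=T\mu_k/(2\sqrt{v_k})$. Use $K\le1$ for the term containing $J$, and keep $K$ for the term containing $\eta^4$. Dominated convergence and $\int x^2J^2=3\pi$ give

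$$\mathbb E_{\Gamma_B}(KN)\le n^{-1/2}T^{-3}\{24\pi v_k^{3/2}\gamma_k(0)+C\eta+o(1)\}.$$

After division by $N_0$, this is at most $24\pi v_k^{3/2}\gamma_k(0)/c^2+C\eta+o(1)$.

Under $\Gamma_B$, the factor $b$ is independent of $KN$. Its mean is $\bar b$ if $B=A\cup\{k\}$. Otherwise some active coordinate is zero, so that $b\le\eta$. Summing over components gives

$$\mathbb E_G\psi\ge w_A\bar b\,(1-\Lambda/c^2)-C\eta-o(1).$$

Now apply (A.4). ∎

### A Quadrature Formula

**Lemma A.1.** Let $a>0$ and $0<x_1<\pi/(2a)$. Put

$$\tau=\frac{\tan(ax_1)}{ax_1},\qquad u=\frac{\pi}{a(\tau-1)}.$$

There is a positive measure $Q$ on $\{|x|\ge x_1\}$ such that

$$uF(0)+\int F(x)\,dx=\int F\,dQ$$

whenever $F$ is entire and $|F(z)|=O\{e^{a'|\operatorname{Im}z|}/(1+|z|^2)\}$ for some $a'<2a$. Moreover, $u\sim3\pi/(a^3x_1^2)$ as $ax_1\to0$.

*Proof.* By scaling, take $a=1$. Consider

$$\Psi(z)=\frac{\cos z+\tau z\sin z}{\sin z-\tau z\cos z}.$$

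It has a simple pole at 0 with residue $1/(1-\tau)$. Its other poles solve

$$\tau=\frac{\tan z}{z}=\sum_{l\ge0}\frac2{(l+\frac12)^2\pi^2-z^2}.$$

The sum is real only if $z^2$ is real, and it is less than 1 if $z^2<0$. Since $\tau>1$, all poles are real. The nonzero ones satisfy $|x|\ge x_1$, because $(\tan x)/x$ increases on $(0,\pi/2)$.

At a nonzero pole $x$, the residue is

$$\frac{1+\tau^2x^2}{1+\tau^2x^2-\tau}.$$

This is positive, because $1+\tau^2x^2=\sec^2x>(\tan x)/x=\tau$. Let $Q$ put mass $\pi$ times the residue at each such pole.

Integrate $F\Psi$ around the rectangle with sides $\operatorname{Re}z=\pm l\pi$ and $\operatorname{Im}z=\pm h$. On the vertical sides $|\tan z|\le1$, so $\Psi$ is bounded. Their contribution vanishes as $l\to\infty$. On the upper side, as $h\to\infty$,

$$\Psi(z)+i=\frac{(\tan z-i)(\tau z+i)}{\tan z-\tau z}=O(e^{-2h}).$$

Similarly, $\Psi-i=O(e^{-2h})$ on the lower side. The integral of $F$ along either horizontal line equals $\int F(x)dx$. Letting $h\to\infty$ gives

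$$2\pi i\sum_x F(x)\operatorname{Res}_x\Psi=2i\int F(x)\,dx,$$

which is the stated formula. The last assertion follows from $\tau-1\sim(ax_1)^2/3$. ∎

### Proof of Proposition 2

In Case I take $G'=G$, because $G(H_\Delta\setminus H_0)\to0$. In the other cases, we prove (a) by showing that the squared Hellinger distance for one gene is $o(1/M)$.

**Case III.** Fix a small $\eta>0$. It suffices to construct $G'$ with $E_M$ of mass at most $C\eta+o(1)$, and then to let $\eta\to0$ slowly. In this proof, implied constants in $O(\cdot)$ may depend on $\eta$.

*Step 1: Windows below the slabs.* For each $l\in A$, choose a continuous, compactly supported function with $0\le\tilde\gamma_l\le(1-\eta)\gamma_l$ and mass greater than $1-2\eta$. Choose $\epsilon>0$ so small that

$$\int\tilde\gamma_l(x)e^{-\epsilon x^2}dx>1-2\eta,\qquad \frac{1+2\eta}{1+2\epsilon\|\Sigma\|}\ge1+\eta .$$

By the tail condition, $e^{-\epsilon x^2}/\gamma_k(x)$ is bounded for every $k$.

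Fejér smoothings of $\tilde\gamma_l$ converge uniformly and in $L^1$. There is therefore a nonnegative, integrable, band-limited $\rho_l$ such that

$$\rho_l(x)e^{-\epsilon x^2}\le\gamma_l(x),\qquad\int\rho_l(x)e^{-\epsilon x^2}dx\ge1-2\eta. \tag{A.6}$$

For a sufficiently large fixed $b_1$, the function $W(x)=\operatorname{sinc}^2(b_1x)$ satisfies

$$(1-\eta)\gamma_k(0)W(x)e^{-\epsilon x^2}\le\gamma_k(x),\qquad k\in S. \tag{A.7}$$

Near zero this follows from continuity. Elsewhere it follows from $W(x)\le(b_1x)^{-2}$.

*Step 2: Moving the spike.* For each $k\in S$, apply Lemma A.1 with

$$a=a_k=\tfrac12(1+\eta)\sqrt{n\log M/v_k},\qquad x_1=(1+\eta)\Delta .$$

Here $a_kx_1\to0$. We obtain $Q_k$ and $u_k$, with

$$u_k\to24\pi v_k^{3/2}(1+\eta)^{-5}c^{-2}.$$

Let $\nu_k=W\cdot(Q_k-u_k\delta_0-dx)$. Taking $F=W$ in the lemma shows that its total variation is bounded. Taking $F(x)=W(x)e^{itx}$ shows that $\hat\nu_k(t)=0$ for $|t|<2a_k-2b_1$.

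Put $g_k=\min(1,c^2/\Lambda)(1-\eta)w_{A\cup\{k\}}\gamma_k(0)$, and define

$$D_0=\sum_{k\in S}g_k\,\nu_k(dx_k)\,\delta_0(dx_{S\setminus\{k\}})\prod_{l\in A}\rho_l(x_l)\,dx_l,\qquad D=e^{-\epsilon|x|^2}D_0 .$$

By (5),

$$\sum_{k\in S}g_ku_k\to w_A(1-\kappa)\frac{1-\eta}{(1+\eta)^5}<w_A. \tag{A.8}$$

By (A.6)–(A.8), for large $M$ the negative terms of $D$ coming from $\delta_0$ are together dominated by $w_A\Gamma_A$. The negative term coming from $dx_k$ is dominated by $w_{A\cup\{k\}}\Gamma_{A\cup\{k\}}$. Hence $G+D\ge0$.

The positive terms of $D$ lie outside $H_\Delta$. Using (A.6) and (A.8) again, $(G+D)|_{H_\Delta}$ exceeds $\kappa G|_{H_0}$ by a measure of mass at most $C\eta+o(1)$.

*Step 3: The move cannot be detected.* If $\widehat D_0(t)\ne0$, then $|t_A|=O(1)$, and $|t_k|\ge2a_k-2b_1$ for some $k\in S$. Since $t_S^t\Sigma_{SS}t_S\ge v_kt_k^2$, it follows for large $M$ that

$$t^t\Sigma t/n\ge(1+2\eta)\log M. \tag{A.9}$$

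Let $f$ and $h$ be the convolutions of $G$ and $D$ with the $\mathrm N(0,\Sigma/n)$ density. The transform $\widehat D$ is the convolution of the bounded function $\widehat D_0$ with the $\mathrm N(0,2\epsilon I)$ density. For $\zeta\sim\mathrm N(0,2\epsilon I)$,

$$\mathbb E\exp\Big\{-\frac{(t+\zeta)^t\Sigma(t+\zeta)}{2n}\Big\}\le\exp\Big\{-\frac{t^t\Sigma t}{2n(1+2\epsilon\|\Sigma\|)}\Big\}.$$

Apply Fourier inversion and integrate this bound over the region (A.9). Because $\log n=o(\log M)$,

$$\|h\|_\infty\le n^{p/2}M^{-(1+\eta)/2+o(1)}=M^{-(1+\eta)/2+o(1)}.$$

Take a ball centered at 0 whose radius is a sufficiently large multiple of $\sqrt{\log M}$. Outside it, the Gaussian factor in $D$ gives $\int|h|=O(M^{-2})$. Inside it, the component of $G$ with all coordinates nonzero gives $f\ge M^{-o(1)}$, by the tail condition. Therefore

$$\int(\sqrt{f+h}-\sqrt f)^2\le\int\min(h^2/f,|h|)\le M^{-1-\eta+o(1)} .$$

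In particular, the mass of $G+D$ tends to 1. Normalizing it to a probability measure $G'$ at most doubles the Hellinger distance. This proves Case III.

**Case II.** It suffices to argue along subsequences. If $\log n=o(\log M)$, apply Case III at the larger margin $c(n\log M)^{-3/4}$ with $c^2\le\Lambda$. We may therefore assume that $\log M=O(\log n)$, so that $n\to\infty$.

Fix $k\in S$, and let $\varsigma^2=\operatorname{var}(\xi_k\mid\xi_{-k})/n$. The observation $X$ is obtained by adding independent noise to $(\beta_k+\varsigma\zeta,\beta_{-k})$, where now $\zeta\sim\mathrm N(0,1)$. Measure coordinate $k$ in units of $\varsigma$.

We perturb $G$ by $w_A\,\tilde\nu(dx_k)\,\Gamma_A(dx_{-k})$, where $\tilde\nu$ has compact support and total mass zero. If the result is nonnegative, data processing and the Hermite expansion bound the squared Hellinger distance by

$$\int\frac{(\tilde\nu*\varphi)^2}{\varphi}=\sum_{l\ge0}\frac1{l!}\Big(\int z^l\,d\tilde\nu\Big)^2, \tag{A.10}$$

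where $\varphi$ is the standard normal density.

Let $z_1=2\Delta/\varsigma$, which tends to 0, and let $\nu=\frac12(\delta_{z_1}+\delta_{-z_1})-\delta_0$. If $M\le n$, take $\tilde\nu=\nu$. Then (A.10) is $O(z_1^4)=o(1/M)$.

If $M>n$, put $m=\lceil\lambda\rceil+1$ and $\varrho=\sqrt m/4$. Every polynomial $P$ of degree at most $m$ satisfies

$$\sup_{|x|\le1/2}|P''(x)|\le Cm^3\int_{-1}^1|P|.$$

Indeed, $P(\cos\theta)\sin\theta$ is a trigonometric polynomial of degree at most $m+1$, with coefficients bounded by $\int_{-1}^1|P|$. Differentiate it twice, and use the fact that $\sin\theta$ is bounded away from 0 on $[\pi/3,2\pi/3]$.

After rescaling, this gives

$$\Big|\int P\,d\nu\Big|\le Cz_1^2(m/\varrho)^3\int_{-\varrho}^\varrho|P|.$$

By the Hahn–Banach theorem, there is a function $\chi$ on $[-\varrho,\varrho]$ that has the same moments as $\nu$ through order $m$ and satisfies

$$\|\chi\|_\infty\le Cz_1^2m^{3/2}=o(n^{-1/2}).$$

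Take $\tilde\nu=\nu-\chi\,dz$. Since $\varsigma\varrho\to0$, the slab density in these units is at least a constant times $n^{-1/2}$ on $[-\varrho,\varrho]$. The perturbed distribution is therefore nonnegative.

For $l>m$, the $l$th moment of $\tilde\nu$ is at most $Cz_1^2m^2\varrho^l$ in absolute value, and $\varrho^{2l}/l!\le(e/16)^l$. Hence (A.10) is at most

$$Cz_1^4m^45^{-m}\le Cz_1^4e^{-\lambda}=o(1/M).$$

In both constructions, all the mass on $H_0$ is moved outside $H_\Delta$. The mass remaining in $H_\Delta$ is $o(1)$, which proves (b). ∎

### Proofs of Theorems 2 and 3

We treat the three cases together, with $r=(1-q)/\kappa$. Write $\ell_j=\ell(X_j)$, always computed under $G$.

*A bound for every rule.* Let $f'$ be the density of $X$ under $G'$, and let $\ell'(x)=\mathbb P_{G'}(\beta\in H_\Delta\mid X=x)$. By Proposition 2,

$$\mathbb E_{G'}(\ell'-\kappa\ell)_+\le E_M(\mathbb R^p)+\int|f-f'|\to0.$$

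Given the data and any randomization, $V$ has mean $\sum_{j\in L}\ell'(X_j)$ and variance at most $M$. Thus, under $G'$,

$$V\le\kappa\sum_{j\in L}\ell_j+o_P(M). \tag{A.11}$$

*Upper bounds on power.* Property (2) continues to hold when the effects are drawn from $G'$. For an honest rule, (A.11) therefore shows that, for some $\epsilon_M\to0$, the event

$$\kappa\sum_{j\in L}\ell_j\ge(1-q)|L|-\epsilon_MM \tag{A.12}$$

has $G'$-probability at least $1-\alpha-o(1)$. This event depends only on the data and the randomization. By Proposition 2(a), the same bound holds under $G$.

Because $M^{-1}\sum_{j\le M}\ell_j\to\omega$ in $L^1$, the complement of (A.12) contributes at most $\alpha+o(1)$ to the power.

If $\kappa=0$, then (A.12) forces $|L|=o(M)$. This proves Theorem 2(b), and Theorem 3(a) when $r=\infty$.

If $\kappa>0$, then for each fixed $x\ge0$, (A.12) implies

$$\sum_{j\in L}\ell_j\le\sum_{j\le M}\{\ell_j+x(\ell_j-r)\}_++o(M).$$

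Take expectations and limits, and then minimize over $x$. For fixed $n$, the minimax theorem applied to the weak-* compact set of tests in (3) gives

$$\inf_{x\ge0}\mathbb E_G\{\ell+x(\ell-r)\}_+=\omega\mathcal P(r).$$

For $n\to\infty$, the expectation tends to $\omega\{1+x(1-r)\}_+$, whose infimum is again $\omega\mathcal P(r)$. This proves Theorem 3(a).

*Power of the certified list.* Assume $\mathcal P(r)>0$, and fix $\epsilon>0$. There is a fixed region $R$ in our family such that

$$\liminf\mathbb E_G[(\ell-r)\mathbb I\{Z\in R\}]>0,\qquad\liminf\mathbb E_G[\ell\,\mathbb I\{Z\in R\}]\ge\omega\mathcal P(r)-\epsilon. \tag{A.13}$$

To see this when $n\to\infty$, note that $r<1$, and take

$$R=\{z:\ d_kz_k>t\ (k\in A),\ |z_k|\le t\ (k\in S)\}.$$

The limiting probability that $\mathbb I\{Z\in R\}\ne\mathbb I\{\beta\in H_0\}$ is arbitrarily small when $t$ is large. This also verifies the convergence of $\ell$ stated after (3).

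When $n$ is fixed, $\ell$ is real analytic. It is not constant, since Gaussian convolution is injective. Hence $\ell(X)$ has no atoms. A nearly optimal test in (3) can be replaced by a set $\{\ell>t\}$ of the same probability. Raising $t$ to remove a small positive probability makes the constraint strict. Approximating the resulting set by rectangles gives (A.13).

Now take $\eta$ small, and let $m$ index $(R,\eta)$. By Proposition 1 and Chebyshev's inequality, under $G$,

$$\widehat V_m/M\ge\kappa\,\mathbb E_G[\ell\,\mathbb I\{Z\in R\}]-C\eta-o_P(1).$$

Also $|L_m|/M=\mathbb P_G(Z\in R)+o_P(1)$. Since $\kappa r=1-q$, (A.13) shows that $L_m$ is eligible with probability tending to 1.

Let $\widehat V$ be the certificate of the reported list $L$, with $\widehat V=0$ if no list is eligible. Then

$$\widehat V/M\ge\kappa\{\omega\mathcal P(r)-\epsilon\}-C\eta-o_P(1). \tag{A.14}$$

On the other hand, each fixed estimator in the enumeration has supremum norm $o(\sqrt M)$. Summing (A.3) and using dominated convergence gives $\widehat V\le V+o_P(M)$, uniformly over the effects. By (A.11), under $G'$,

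$$\widehat V\le\kappa\sum_{j\in L}\ell_j+o_P(M).$$

This statement involves only the data, so it also holds under $G$. Combine it with (A.14), divide by $\kappa$, and let $\eta$ and $\epsilon$ tend to 0. We obtain $\liminf\mathrm{Pow}\ge\mathcal P(r)$, which proves Theorems 2(a) and 3(b). ∎

### Proof of Theorem 4

Let

$$Q^\circ=\sum_{j\in L^\circ}|\beta_{S,j}|^2,\qquad D^\circ=\sum_{j\in L^\circ}\sum_{k\in S}X^{(2)}_{k,j}X^{(3)}_{k,j}.$$

Given the effects and the first set of arrays, $D^\circ$ has mean $Q^\circ$ and variance at most $2ps^2Q^\circ+Mp^2s^4$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,

$$Q^\circ-D^\circ\le\sqrt{4ps^2Q^\circ/\alpha}+ps^2\sqrt{2M/\alpha}\le\tfrac12Q^\circ+2ps^2/\alpha+ps^2\sqrt{2M/\alpha}.$$

This implies $Q^\circ\le\widehat Q$. At most $Q^\circ/\Delta^2$ genes in $L^\circ$ violate the margin.

A gene with $d_k\beta_{k,j}\le0$ for some $k\in A$ enters $L^\circ$ with probability at most $t^{-2}$. By Markov's inequality, with probability at least $1-\alpha/2$, the list contains at most $2M/(\alpha t^2)$ such genes. Together these bounds prove (2).

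For power, note that $s\asymp n^{-1/2}$. The hypotheses give $t\to\infty$, $ts\to0$, and $t^3s^3/\Delta^2\to0$.

For each gene, with probability at least $1-p/t^2-O(ts)$, all errors in $X^{(1)}_j$ are at most $ts$ and all nonzero effects exceed $2ts$ in absolute value. On this event, $j\in L^\circ$ exactly when $\beta_j\in H_0$. Thus $L^\circ$ has power tending to 1, and $|L^\circ|/M\to\omega$ in probability.

For any error $\zeta$ with $\mathbb E\zeta^2\le s^2$, Fubini's theorem gives

$$\int x^2\,\mathbb P(|x+\zeta|\le ts)\,dx\le2ts^3+\tfrac23t^3s^3.$$

Because the slabs are bounded, $\mathbb EQ^\circ=O(Mt^3s^3)$. The variance bound for $D^\circ$ then yields

$$\frac{\widehat Q}{M\Delta^2}=O_P\Big(\frac{t^3s^3+s^2M^{-1/2}}{\Delta^2}\Big)=o_P(1).$$

Hence $L^\circ$ is reported with probability tending to 1. ∎
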